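# One Induction Suffices for Unbiased Sampling of Dependency Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stanojević (2022) proved that two samplers of single-root dependency trees, WilsonMarginal and WilsonReject, are unbiased. Both proofs are reductions to Wilson's theorem on random spanning trees, which holds the difficulty and is usually proved by cycle popping or by determinants.

In this paper we prove both results from scratch with one short induction. After its first random choice, Wilson's algorithm behaves like itself with one more node marked as visited, except that it may have to start over. The argument covers all non-negative weights and proves termination at the same time.

## 1 Introduction

A graph-based parser gives a weight to every possible edge between the words of a sentence. This defines a distribution over spanning trees, which can be sampled with the random walks of Wilson (1996). Most treebanks, however, allow only one word to attach to the artificial ROOT node, so a sampler of dependency trees has an extra constraint to respect.

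Zmigrod et al. (2021) handled the constraint by choosing the ROOT edge first, in proportion to its weight. Stanojević (2022) showed that this is biased and gave two remedies: choose that edge by its marginal probability, or discard trees with several ROOT edges. His Theorems 1 and 2 say that both remedies are unbiased.

Those proofs take a few lines each because they assume that Wilson's algorithm is correct. A complete proof has to explain why erasing cycles from a random walk introduces no bias. That is the part we simplify.

Our contributions are: (i) a direct induction for Wilson's algorithm whose only calculation is a geometric series, and (ii) complete proofs of both theorems, in which the same series also replaces the envelope argument used for WilsonReject. The whole proof is in Section 4 and relies on no cited result. The appendices concern computational cost and are not needed for unbiasedness.

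## 2 Distributions over Trees and Forests

The nodes are ROOT, written $0$, and the words $1,\dots,n$. An edge from a head $v$ to a word $u$ has weight $\phi(v\to u)\ge 0$. Self-loops and missing edges have weight $0$. We write $d(u)=\sum_v\phi(v\to u)$.

**Forests.** Let $A$ be a set of nodes containing $0$. An *$A$-forest* $f$ gives a head $f(u)$ to each $u\notin A$, in such a way that following heads from any node $v$ leads into $A$. The node at which it arrives is the *root of $v$*. A node of $A$ is its own root.

**Weights.** The weight of $f$ is
$$\phi(f)=\prod_{u\notin A}\phi(f(u)\to u).$$
The total weight of all $A$-forests is $Z_A$. If $Z_A>0$, then $d(u)>0$ for all $u\notin A$.

**Spanning trees** are the $\{0\}$-forests. They form a set $T$ of total weight $Z_T$.

**Dependency trees** are the spanning trees with exactly one ROOT edge. They form a set $D$ of total weight $Z_D$. As in Stanojević (2022), the only assumption is $Z_D>0$.

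**Marginals.** The dependency trees containing an edge $e$ form a set $D_e$ of total weight $Z_e$. The marginal probability of $e$ is $Z_e/Z_D$.

A sampler is **unbiased** if it halts almost surely and returns each $t\in D$ with probability $\phi(t)/Z_D$. Separate calls use fresh randomness and are therefore independent.

## 3 Previous Work on Wilson's Algorithm

### 3.1 The Sampler

We give the algorithm two parameters: the initially visited set $A$ and a node $s$ to be processed first. The usual algorithm is Wilson$(\{0\},0)$.

```
Algorithm 1  Wilson(A, s)
  visited ← A
  for i in s, 1, 2, ..., n:                  # one pass
      u ← i
      while u ∉ visited:                     # walk
          draw v with probability φ(v→u)/d(u)
          t[u] ← v;  u ← v
      u ← i
      while u ∉ visited:                     # mark
          add u to visited;  u ← t[u]
  return t
```

The pointer that a walk leaves at a node leads to a node whose last occurrence in the walk is later. So marking reads only pointers written since the walk last left $i$, and it stops where the walk stopped. Marked pointers never change. In particular, *the first walk ends at the root of $s$ in the returned forest*.

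### 3.2 Earlier Proofs

**Cycle popping.** Wilson (1996) places an infinite stack of random heads at each word and identifies the algorithm with the removal of cycles from the tops of the stacks. One then proves that the order of removal does not matter, and that the final tree is independent of the removed cycles. Jerrum (2021) presents this argument for partial rejection sampling in general.

**Green functions.** A second route writes the probability of each branch as a product of edge probabilities and Green function values. One then shows that the product of those values is the same for all trees. This is done with ratios of determinants (Marchal, 2000; Lawler, 2018) or with forest formulas for hitting probabilities (Pitman and Tang, 2018). The brief argument of Zmigrod et al. (2021) also separates kept edges from erased ones, but it does not show that the erased part has the same total weight for every tree.

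**Recursive rejection.** The closest work is Huber (2017, §5), and the idea that erasing a cycle is a rejection inside a recursion is his. He defines a general recursive protocol and proves it correct using the Fundamental Theorem of Perfect Simulation, assuming that it terminates. He then observes informally that Wilson's algorithm on an unweighted graph is an instance.

What we add is an induction hypothesis, with both $A$ and $s$ arbitrary, under which Algorithm 1 can be compared directly with itself. This removes the auxiliary protocol, the general theorem and the termination assumption. The splitting of forests that we use also appears in Pitman and Tang (2018, Lemma 2.2), as one step of the Green function route.

## 4 Unbiasedness by Restarting

In §4.1 we record the one calculation we need. In §4.2 we apply it to Wilson's algorithm, and in §4.3 and §4.4 we deduce the two theorems.

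### 4.1 Restarting

Let $S$ be a finite set of total weight $Z>0$, and let $c>0$. Suppose that an attempt returns each $f\in S$ with probability $c\,\phi(f)$, and otherwise fails in finite time. If independent attempts are made until one succeeds, then $f$ is returned with probability
$$\sum_{k\ge0}(1-cZ)^k\,c\,\phi(f)=\frac{\phi(f)}{Z}. \tag{1}$$
These probabilities sum to $1$, so the procedure halts almost surely. The value of $c$ does not matter.

### 4.2 The Induction

A walk from $x$ either returns to $x$ or does not. If it returns, its work is lost. If it does not, it would have made no difference had $x$ been marked as visited after the first step.

**Lemma 1** (Wilson's theorem). *If $Z_A>0$, then for every $s$, Wilson$(A,s)$ halts almost surely and returns each $A$-forest $f$ with probability $\phi(f)/Z_A$.*

*Proof.* We use induction on the number of nodes outside $A$. If there are none, the empty forest is returned. Otherwise let $x$ be the first of $s,1,\dots,n$ outside $A$. Passes from visited nodes do nothing, so we may assume $s=x$.

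Put $B=A\cup\{x\}$. An $A$-forest is the same thing as a pair $(v,g)$, where $v$ is a head for $x$ and $g$ is a $B$-forest in which the root of $v$ is not $x$. Its weight is $\phi(v\to x)\,\phi(g)$. In particular $Z_B>0$.

Wilson$(A,x)$ begins by drawing a head $v$ for $x$. At that moment start Wilson$(B,v)$ beside it, and give both runs the same subsequent random numbers. By induction the second run halts almost surely with a $B$-forest $g$, and each pair $(v,g)$ has probability
$$\frac{\phi(v\to x)}{d(x)}\cdot\frac{\phi(g)}{Z_B}. \tag{2}$$
The two walks coincide until they reach $B$, which they do at the root of $v$ in $g$.

- If that root is $x$, the first run is back at $x$ with nothing marked. The pointers written so far will be overwritten before they are read, so it starts afresh. Call this a failed attempt.
- Otherwise both walks end. Both runs mark the same path from $v$, and the first also marks $x$. They now have the same visited set and the same passes left, so they agree to the end. The first run returns the $A$-forest $(v,g)$.

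By (2), an attempt returns each $A$-forest $f$ with probability $\phi(f)/(d(x)Z_B)$, and otherwise fails. Apply (1). ∎

### 4.3 Sampler 1: WilsonMarginal

The first sampler fixes the ROOT edge before any walk begins. The reduction below is that of Stanojević (2022).

```
Algorithm 2  WilsonMarginal
  draw a ROOT edge e with its marginal probability
  delete all other ROOT edges
  return Wilson({0}, 0) on the remaining graph
```

**Theorem 1.** *WilsonMarginal is unbiased: it returns each $t\in D$ with probability $\phi(t)/Z_D$.*

*Proof.* The chosen edge $e$ has $Z_e>0$. Every spanning tree uses some ROOT edge, so the spanning trees of the remaining graph are the members of $D_e$. By Lemma 1, a tree $t$ of positive weight with ROOT edge $e$ is returned with probability
$$\frac{Z_e}{Z_D}\cdot\frac{\phi(t)}{Z_e}=\frac{\phi(t)}{Z_D}.$$
These probabilities sum to $1$. ∎

### 4.4 Sampler 2: WilsonReject

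The second sampler checks the constraint at the end.

```
Algorithm 3  WilsonReject
  repeat  t ← Wilson({0}, 0)  until t has exactly one ROOT edge
  return t
```

**Theorem 2.** *WilsonReject is unbiased.*

*Proof.* We have $Z_T\ge Z_D>0$. By Lemma 1, one iteration returns each $t\in D$ with probability $\phi(t)/Z_T$, and otherwise fails. Apply (1). ∎

## 5 Conclusion

We have proved that both samplers are unbiased, including the correctness of the random walk on which they rest. The proof uses (1) no stacks or reordering of cycles, (2) no Green functions or determinants, and (3) no separate termination argument. Erasing a cycle and discarding a tree with several ROOT edges are both restarts, and one geometric series accounts for both.

## Limitations

The algorithms and the statements are not new. The saving lies almost entirely in Lemma 1, so a reader who takes Wilson's theorem for granted gains only a shorter proof of Theorem 2.

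Stanojević (2022) also gives algorithms for sampling without replacement, and an approximate count of rejections under random weights. These lie outside his two theorems and we do not treat them. We assume exact arithmetic throughout.

## References

M. Huber. 2017. Partially recursive acceptance rejection. arXiv:1701.00821.

M. Jerrum. 2021. Fundamentals of partial rejection sampling. arXiv:2106.07744.

T. Koo, A. Globerson, X. Carreras and M. Collins. 2007. Structured prediction models via the Matrix-Tree Theorem. In *Proceedings of EMNLP-CoNLL*.

G. F. Lawler. 2018. Topics in loop measures and the loop-erased walk. *Probability Surveys* 15. arXiv:1709.07531.

P. Marchal. 2000. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electronic Communications in Probability* 5:39–50.

J. Pitman and W. Tang. 2018. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* 24. arXiv:1603.09017.

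M. Stanojević. 2022. Unbiased and efficient sampling of dependency trees. In *Proceedings of EMNLP*. arXiv:2205.12621.

D. B. Wilson. 1996. Generating random spanning trees more quickly than the cover time. In *Proceedings of STOC*, 296–303.

R. Zmigrod, T. Vieira and R. Cotterell. 2021. Efficient sampling of dependency structures. In *Proceedings of EMNLP*. arXiv:2109.06521.

## A Computing the ROOT Marginals

Theorem 1 holds however the marginals are computed. Stanojević (2022) obtains them in $\mathcal O(n^3)$ time from the Matrix-Tree Theorem of Koo et al. (2007). Here we reach the same bound without that theorem, using a classical count due to Ventcel and Freidlin (see Pitman and Tang, 2018, §3). In this appendix $u$ and $v$ range over words only.

Let $z_u$ be the total weight of the trees on the words alone whose top word is $u$. The marginal of $0\to u$ is $\phi(0\to u)\,z_u/Z_D$. We claim that $y=z/Z_D$ is the only solution of
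$$y_u\sum_v\phi(v\to u)=\sum_v\phi(u\to v)\,y_v\quad(1\le u\le n), \tag{3}$$
$$\sum_u\phi(0\to u)\,y_u=1. \tag{4}$$
Gaussian elimination then finds it in $\mathcal O(n^3)$ operations.

*It is a solution.* Consider the ways of giving every word a word as its head so that there is exactly one cycle, and that cycle passes through $u$. Deleting the cycle edge that enters $u$ shows that their total weight is the left side of (3) with $y=z$. Deleting the cycle edge that leaves $u$ gives the right side. Equation (4) is the definition of $Z_D$.

*It is unique.* The transpose of (3) says that $\sum_u\phi(u\to v)(h_v-h_u)=0$ for every $v$. If a solution $h$ is maximal at $v$, it is therefore maximal at every $u$ with $\phi(u\to v)>0$. Following heads in a fixed dependency tree of positive weight shows that $h$ is maximal at the top word of that tree. For the same reason it is minimal there, so $h$ is constant. Hence (3) has rank $n-1$, and (4) fixes the scale.

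## B The Number of Draws

The earlier proofs also give the expected running time of Wilson's algorithm (Wilson, 1996; Marchal, 2000). So does Lemma 1.

Suppose $Z_T>0$, and let $N_u$ count the draws made at word $u$ by Wilson$(\{0\},s)$. Add a new, initially visited node $*$ with a single edge $*\to u$ of weight $\lambda>0$. In the enlarged graph each draw at $u$ avoids $*$ with probability $\theta=d(u)/(d(u)+\lambda)$, and in that case has its old distribution. Once drawn, the new edge ends the walk and stays in the output.

Computing the probability that the new edge is absent, first directly and then by Lemma 1, gives
$$\mathbb E\big[\theta^{N_u}\big]=\frac{Z_T}{Z_T+\lambda Z_{\{0,u\}}}.$$
This holds for all $\theta\in(0,1)$, so the distribution of $N_u$ does not depend on $s$.

Take $s=u$. Then $N_u$ is the number of attempts in the proof of Lemma 1, each of which succeeds with probability $Z_T/(d(u)Z_{\{0,u\}})$. The expected total number of draws is therefore
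$$\sum_{u=1}^n\frac{d(u)\,Z_{\{0,u\}}}{Z_T}.$$
WilsonMarginal calls Wilson's algorithm once, on the reduced graph. WilsonReject calls it $Z_T/Z_D$ times on average.
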